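\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Group Testing in the Worst Case:\\ optimal two-stage algorithms with weakly overlapping pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic two-stage algorithms which identify every set of at most $k$ defectives among $N$ items. We let $N/k\to\infty$, with $k$ growing faster than every power of $\log(N/k)$. We assume that no two pools of the first stage share more than $(N/k)/(\log(N/k))^{C}$ items, where $C$ is an absolute constant. The first stage is otherwise arbitrary, and so is the second. Under this assumption we prove that the optimal worst-case number of tests is $(e+o(1))\,k\log(N/k)$. The constant $e$ was known to be achievable. The matching lower bound is new: it exceeds both the counting constant $1/\log 2$ and the constant $1/(\log 2)^2$ found by M\'ezard and Toninelli for independent defectives. It follows from a sharp estimate of the number of items that $k$ well chosen defectives can leave undetermined. Whether the assumption on overlaps can be removed remains open.
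\end{abstract}

\begin{IEEEkeywords}
Group testing, two-stage algorithms, list-disjunct matrices, semi-random method
\end{IEEEkeywords}

\section{Introduction}

In {\sl Group Testing} one has to find the defective members of a population by testing {\sl pools} of items. A test is positive when its pool contains a defective and negative otherwise. The problem goes back to Dorfman \cite{Dorfman}, and its applications are surveyed in \cite{book,survey}. We consider error-free tests.

Two classifications are relevant here. The first concerns the defectives. In the {\sl probabilistic} problem they are random, and one minimizes the mean number of tests. In the {\sl combinatorial} problem one knows only that there are at most $k$ of them among $N$ items, and one minimizes the number of tests in the worst case. The second classification concerns the number of {\sl stages}, that is, of batches of parallel tests. In both problems two stages are enough to identify the defectives with certainty using a number of tests of the optimal order $k\log(N/k)$ \cite{Berger,Vaccaro,Eppstein}. What remains is to find the constant in front.

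For independent defectives, M\'ezard and Toninelli \cite{MT} found it to be $1/(\log 2)^2\simeq2.081$. Their lower bound rests on a correlation inequality, and it is attained, in the range where they exist, by regular designs of girth at least $6$. For the combinatorial problem the best known constructions give, for large $k$, the constant $e\simeq 2.718$ \cite{ChengDu,DVPS}. The question of improving on the counting lower bound $1/\log 2\simeq1.443$ is raised in \cite{Vorobyev}. The argument of \cite{MT} does transfer to the worst case (Remark \ref{rem:general} below). It cannot go beyond $1/(\log2)^2$, however, since that is the true cost of independent defectives.

We prove that the worst-case constant is exactly $e$ for first stages whose pools do not overlap heavily. Useful pools have about $N/k$ items, and we allow two of them to share any fraction of these that is below a fixed negative power of $\log(N/k)$. Nothing is assumed on the degrees or on the second stage. The class contains the designs of girth at least $6$, the usual random designs and the designs derived from linear codes. We have not been able to remove the assumption, so the unrestricted combinatorial problem is not settled here.

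\section{Notation and results}
\label{results}

Logarithms are natural. We set
$$p:=k/N,\qquad \ell:=|\log p|,\qquad \varphi(x):=-\log(1-e^{-x}).$$
All limits are taken along sequences $(N,k)$ such that
\begin{equation}
\label{regime}
\ell\to\infty,\qquad \log k/\log\ell\to\infty .
\end{equation}
This covers $p=N^{-\beta}$ for every $\beta\in(0,1)$, as well as $p\to0$ after $N\to\infty$.

A {\sl design} is a list of pools $P_1,\dots,P_M\subset\{1,\dots,N\}$. Items are denoted by $a,b$ and tests by $i,j$. An {\sl incidence} is a pair $(a,i)$ with $a\in P_i$. For an item $a$ and a set of items $S$ we let
$$B_a:=\{i:a\in P_i\},\qquad U(S):=\bigcup_{a\in S}B_a,\qquad F(S):=\{a:B_a\subset U(S)\}.$$
If $S$ is the defective set, then $U(S)$ is the set of positive tests, and $F(S)$ consists of the items which lie in no negative pool.

A {\sl two-stage algorithm} first tests a fixed design. It then tests a second design, which may depend in any way on the first outcomes. The two lists of outcomes must together determine the defective set whenever it has at most $k$ elements. The {\sl cost} of the algorithm is the largest total number of tests over all such sets.

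We call a design {\sl weakly overlapping} if
\begin{equation}
\label{overlap}
|P_i\cap P_j|\le \frac{1}{p\,\ell^{3000}}\qquad\text{for all $i\ne j$ with }|P_i|,|P_j|\le \frac{\ell}{p}.
\end{equation}
Larger pools are unconstrained. The exponent $3000$ has not been optimized, and our statements are purely asymptotic. A sequence of designs is {\sl almost weakly overlapping} if \eqref{overlap} can be enforced by deleting $o(N\ell)$ incidences.

In a design of girth at least $6$ two pools share at most one item, so \eqref{overlap} holds for large $\ell$. It also holds eventually when the items are the points of a vector space over $\mathbb F_q$ and the pools are distinct affine hyperplanes, as in the Kautz--Singleton construction \cite{KS}. Indeed, if $N/q\le\ell/p$, two such pools share at most $N/q^2\le \ell^2/(pk)$ items.

Let $\widehat T(N,k)$ be the least cost of a two-stage algorithm whose first stage is weakly overlapping. Our main result is the following.

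\begin{theorem}
\label{teo:main}
In the limit \eqref{regime},
$$\lim\frac{\widehat T(N,k)}{k\log(N/k)}=e .$$
Moreover, every sequence of two-stage algorithms with almost weakly overlapping first stages has cost at least $(e-o(1))\,k\log(N/k)$.
\end{theorem}

Within this class the worst case is therefore more expensive than the Bernoulli case of \cite{MT} by the factor $e(\log2)^2\simeq1.306$. The lower bound comes from a result on a single stage.

\begin{theorem}
\label{teo:cover}
Fix $t\in(0,1]$. In the limit \eqref{regime}, every almost weakly overlapping sequence of designs with $M\le3k\ell$ pools satisfies
\begin{equation}
\label{cover}
\max_{|S|\le tk}|F(S)|\ \ge\ N\exp\Big(-\frac{M}{e\,tk}-o(\ell)\Big).
\end{equation}
\end{theorem}

In particular, weakly overlapping designs with $|F(S)|\le kp^{-o(1)}$ for all $|S|\le k$, which are a case of list-disjunct matrices, need $(e-o(1))k\ell$ pools.

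Both theorems are matched by a simple ensemble. A {\sl random $D$-partition design} consists of $D$ partitions of the items into $\lceil ek\rceil$ pools each. In each partition, each item chooses its pool uniformly, and all choices are independent.

\begin{theorem}
\label{teo:upper}
Let $1\le D\le2\ell$. In the limit \eqref{regime}, a random $D$-partition design has the following properties with probability tending to one.

(a) It is weakly overlapping.

(b) If $D\le\ell$, then $\max_{|S|\le k}|F(S)|\le N\exp(-M/(ek)+o(\ell))$.

(c) If $D=\lceil\ell+\sqrt\ell\,\rceil$, then $\max_{|S|\le k}|F(S)|\le k+3k\sqrt\ell$.
\end{theorem}

The constant in Theorem \ref{teo:upper} is not new \cite{ChengDu,DVPS}. It also arises for Bloom filters under adversarial insertions \cite{Gerbet}. We include the short proof because we need property (a).

Let us explain where the constant comes from. Give a pool of size $x/p$ the {\sl load} $x$. Independent defectives make it positive with probability $1-e^{-x}$, and the bound of \cite{MT} follows from
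\begin{equation}
\label{MTmax}
\max_{x>0}x\varphi(x)=(\log2)^2 .
\end{equation}
If the defectives never shared a pool, that probability would be $x$, and \eqref{MTmax} would be replaced by $\max_x x\log(1/x)=1/e$. There are two obstacles to using this. A design need not contain many items with nearly disjoint sets $B_a$. And selecting such items creates negative correlations, so that the correlation inequality no longer applies.

We deal with both by splitting each $B_a$ in two parts. The part which obstructs the selection is made of large groups of tests that many items have in common. For that very reason, it is cheap to cover with a few random defectives. On the remaining part we run a semi-random selection, under which the tests stay almost independent on small sets. The selection is a weighted form of R\"odl's nibble \cite{Rodl}, with a correction that equalizes the rates, as in \cite{AKS}. The splitting is in the spirit of the reduction to spread families in \cite{ALWZ}.

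Section \ref{lower} proves Theorem \ref{teo:cover}. Section \ref{second} deduces the lower bound of Theorem \ref{teo:main}. Section \ref{upper} proves Theorem \ref{teo:upper} and the upper bound.

\section{Lower bound on the number of undetermined items}
\label{lower}

Fix $\varepsilon\in(0,1/10)$ and set
$$\varrho:=(1-6\varepsilon)tp,\qquad K:=\varrho N,\qquad L:=\lceil\ell^2\rceil,\qquad\eta:=\ell^{-3000}.$$
Two large constants will be chosen, first $X=X(\varepsilon)$ and then an integer $R=R(\varepsilon,X)$. Constants in $O(\cdot)$, and constants called $c>0$, may depend on $t,\varepsilon,X,R$ only. We assume throughout that we are far enough along the sequence \eqref{regime}. In particular $\eta\le L^{-1499}$.

Let $P_i'\subset P_i$ be pools which satisfy \eqref{overlap} and are obtained by deleting $o(N\ell)$ incidences. Call test $i$ {\sl dense} if $\varrho|P'_i|>X$. Let $\mathcal A$ be the set of items which lie in at most $L$ non-dense pools $P'_i$. These pools have at most $MX/\varrho=O(N\ell)$ incidences, so $|\mathcal A|=(1-o(1))N$. Put
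$$x_i:=\varrho\,|P'_i\cap\mathcal A| .$$
Call $i$ {\sl active} if it is not dense and $x_i\ge1/X$. For $a\in\mathcal A$ let $A_a\subset B_a$ be the set of active tests $i$ with $a\in P'_i$. Then, for distinct active tests $i,j$,
\begin{equation}
\label{basic}
|A_a|\le L,\qquad 1/X\le x_i\le X,\qquad \varrho\,|\{a\in\mathcal A: i,j\in A_a\}|\le\eta .
\end{equation}
For an active test $i$ and a set $Y$ of active tests we define
$$z_i:=\min\big(2,e^{1/(4x_i)}\big),\qquad z(Y):=\prod_{i\in Y}z_i,\qquad
W(Y):=\varrho\sum_{b\in\mathcal A:\,|A_b\cap Y|\ge2}z(A_b\cap Y).$$
We call $Y$ {\sl clean} if $W(Y)\le L^{-11}$.

The defective set will be the union of three independent random sets. The set $S_1$ contains each item independently with probability $\varepsilon\varrho$. The set $S_2$ is the union of $L$ independent samples, each of which contains each item independently with probability $\varrho/L^2$. The set $S_3$ is the main one and is given by Lemma \ref{lem:nibble}. We state four lemmas and derive the theorem from them. Their proofs occupy the subsections which follow.

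\begin{Lemma}
\label{lem:sprinkle}
If $X$ is large enough, then
$$-\varrho\sum_{a\in\mathcal A}\log\PP\big(B_a\setminus A_a\subset U(S_1)\big)\le\varepsilon M+o(k\ell).$$
\end{Lemma}

\begin{Lemma}
\label{lem:peel}
For each $a\in\mathcal A$ there is a probability distribution $\pi_a$ on the clean subsets of $A_a$ with the following property. If a random set of tests $V$ and an event $\mathcal G$ are jointly independent of $S_2$, then
$$\log\PP\big(A_a\subset V\cup U(S_2),\,\mathcal G\big)\ge\sum_Y\pi_a(Y)\Big[\log\PP(Y\subset V,\,\mathcal G)-1.01\log z(A_a\setminus Y)\Big].$$
\end{Lemma}

A {\sl marked item} is a pair $\omega=(a,Y)$ with $\pi_a(Y)>0$. We write $A_\omega:=A_a$, $Y_\omega:=Y$ and $\lambda_\omega:=\varrho\,\pi_a(Y)$, and we call $Y_\omega$ a {\sl core}. Then $\sum_\omega\lambda_\omega\le K$ and $x_i=\sum_{\omega:\,i\in A_\omega}\lambda_\omega$. Set
$$y_i:=\sum_{\omega:\,i\in Y_\omega}\lambda_\omega\ \le x_i .$$
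For each active $i$ we define $E_i(0):=0$ and, for $0\le r<R$,
\begin{equation}
\label{euler}
\alpha_i(r):=\min\big(e^{E_i(r)},z_i\big),\quad m_i(r):=x_i-y_i+y_i\alpha_i(r),\quad E_i(r+1):=E_i(r)+\frac{m_i(r)}R .
\end{equation}

\begin{Lemma}
\label{lem:nibble}
There are a random set of items $S_3$, a random set of tests $V\subset U(S_3)$ and an event $\mathcal G$ such that

(a) $\PP\big(|S_3|>(1+3\varepsilon)K,\ \mathcal G\big)\le e^{-cK}$;

(b) for every core $Y$, $\ \PP(Y\subset V,\,\mathcal G)\ge\frac\varepsilon4\exp\big(-\sum_{i\in Y}\varphi(E_i(R))\big)$.
\end{Lemma}

\begin{Lemma}
\label{lem:num}
Let $x>0$, $0\le y\le x$ and $z=\min(2,e^{1/(4x)})$. Let $E(\cdot)$ solve $E'=x-y+y\min(e^E,z)$ with $E(0)=0$. Then
$$y\,\varphi(E(1))+1.01\,(x-y)\log z\le 1/e .$$
\end{Lemma}

\begin{IEEEproof}[Proof of Theorem \ref{teo:cover}]
Recursion \eqref{euler} is the Euler scheme for the equation in Lemma \ref{lem:num}. The right-hand side of that equation is bounded by $2X$ and is $2X$-Lipschitz in $E$. Hence the error at time $1$ tends to zero as $R\to\infty$, uniformly in $i$. The exact and the approximate value are both at least $1/X$, and $\varphi$ is Lipschitz on $[1/X,\infty)$. We can thus fix $R$ so that, for every active $i$,
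\begin{equation}
\label{pertest}
y_i\varphi(E_i(R))+1.01(x_i-y_i)\log z_i\le 1/e+\varepsilon .
\end{equation}

Take $S_1$, $S_2$ and $(S_3,V,\mathcal G)$ independent, and let $S:=S_1\cup S_2\cup S_3$. An item $a\in\mathcal A$ belongs to $F(S)$ as soon as $B_a\setminus A_a\subset U(S_1)$ and $A_a\subset V\cup U(S_2)$. Lemmas \ref{lem:sprinkle}, \ref{lem:peel} and \ref{lem:nibble}(b) give
\begin{align*}
-\varrho\sum_{a\in\mathcal A}\log\PP\big(a\in F(S),\,\mathcal G\big)
&\le\sum_{i\ \rm active}\Big[y_i\varphi(E_i(R))+1.01(x_i-y_i)\log z_i\Big]+\varepsilon M+o(k\ell)\\
&\le(1/e+2\varepsilon)M+o(k\ell).
\end{align*}
Here the term $K\log(4/\varepsilon)$ has been absorbed in $o(k\ell)$. Since $\varrho|\mathcal A|=(1-o(1))K$, Jensen's inequality yields
\begin{equation}
\label{mean}
\EE\big[|F(S)|\,\mathbf 1_{\mathcal G}\big]\ge N\exp\big(-(1/e+2\varepsilon)M/K-o(\ell)\big).
\end{equation}

By Chernoff's bound, $|S_1|\le2\varepsilon K$ and $|S_2|\le\varepsilon K$ except with probability $e^{-cK}$. As $(1+6\varepsilon)K\le tk$, Lemma \ref{lem:nibble}(a) shows that the outcomes with $|S|>tk$ contribute at most $2Ne^{-cK}$ to \eqref{mean}. This is negligible, because $M/K=O(\ell)=o(K)$. Some set with $|S|\le tk$ therefore has $|F(S)|$ at least half the right-hand side of \eqref{mean}. Since $\varepsilon$ is arbitrary and $M\le3k\ell$, we obtain \eqref{cover}.
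\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:sprinkle}}

We argue as in \cite{MT}. By the Harris--FKG inequality \cite{Harris,FKG}, under a product measure the probability that several increasing events all occur is at least the product of their probabilities. The events $\{i\in U(S_1)\}$ are increasing, and they have probability at least $1-e^{-\varepsilon\varrho|P_i|}$. The quantity to be bounded is thus at most
$$\sum_i v_i\,\varphi(\varepsilon\varrho|P_i|),\qquad v_i:=\varrho\,|\{a\in\mathcal A:i\in B_a\setminus A_a\}|\le\varrho|P_i|,$$
where terms with $v_i=0$ are omitted.

A dense test contributes at most $\sup_{x>X}x\varphi(\varepsilon x)$, which is at most $\varepsilon$ for large $X$. For any other test, $v_i\le1/X+\varrho|P_i\setminus P'_i|$. As $\varphi(x)\le\log(1+1/x)$, such a test contributes at most $\psi(v_i)$, where $\psi(v):=v\log(1+1/(\varepsilon v))$. The function $\psi$ is increasing and concave, so
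$$\psi(v_i)\le\psi(1/X)+\psi'(1/X)\,\varrho|P_i\setminus P_i'| .$$
The first term is at most $\varepsilon$ for large $X$. The second terms add up to $o(k\ell)$.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:peel}}

Start from $Y=A_a$. While $Y$ is not clean, choose an item $b\in\mathcal A$ with $|A_b\cap Y|\ge2$, with probability $\varrho\,z(A_b\cap Y)/W(Y)$, and replace $Y$ by $Y\setminus A_b$. This stops after at most $L/2$ steps. We let $\pi_a$ be the law of the final set.

Consider one step, and write $\EE_b$ for the mean over the choice of $b$. By \eqref{basic},
$$W_0(Y):=\varrho\,|\{b\in\mathcal A:|A_b\cap Y|\ge2\}|\le L^2\eta .$$
We have $\EE_b[1/z(A_b\cap Y)]=W_0(Y)/W(Y)\le L^{13}\eta$. Jensen's inequality then gives
\begin{equation}
\label{big}
\EE_b\log z(A_b\cap Y)\ge1400\log L .
\end{equation}

Let $H_n(Y)$ be the probability that $\mathcal G$ occurs and that $Y$ is covered by $V$ together with the tests of the samples $n+1,\dots,L$ of $S_2$. Clearly $H_n(Y)\ge\PP(Y\subset V,\mathcal G)$.

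Suppose that $Y$ is not clean and $n<L$. For each $b$ which can be chosen in the step above, consider the event that $b$ is the only such item in sample $n+1$. These events are disjoint. Each has probability at least $(\varrho/L^2)(1-W_0(Y)/L^2)\ge\varrho/(2L^2)$. Hence
$$H_n(Y)\ge\frac{\varrho}{2L^2}\sum_bH_{n+1}(Y\setminus A_b)=\frac{W(Y)}{2L^2}\,\EE_b\Big[\frac{H_{n+1}(Y\setminus A_b)}{z(A_b\cap Y)}\Big].$$
The prefactor is at least $L^{-14}$. By Jensen's inequality and \eqref{big},
$$\log H_n(Y)\ge\EE_b\big[\log H_{n+1}(Y\setminus A_b)-1.01\log z(A_b\cap Y)\big].$$
We iterate this from $H_0(A_a)$ until the set is clean. The sets removed along the way partition the complement in $A_a$ of the final set, and the lemma follows.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:nibble}}

We build sets of active tests $\emptyset=V_0\subset V_1\subset\dots\subset V_R=:V$ in $R$ rounds. In round $r\in\{0,\dots,R-1\}$, an active test is {\sl free} if it is not in $V_r$. We drop the argument $r$ when no confusion can arise.

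Let $q_i:=e^{-E_i(r)}$. Define $\gamma_i\in[0,1]$ by $q_i\alpha_i+(1-q_i)\gamma_i=1$, with $\gamma_i:=0$ when $r=0$. Let $h_i:=\alpha_i$ if $i$ is free, and $h_i:=\gamma_i$ otherwise. The weights
$$w_\omega:=\lambda_\omega\prod_{i\in Y_\omega}h_i$$
favor the marked items whose core avoids $V_r$. For $i\ne j$ put
$$d_i:=\sum_{\omega:\,i\in A_\omega}w_\omega,\qquad d_{ij}:=\sum_{\omega:\,i,j\in A_\omega}w_\omega,\qquad\zeta:=L^{-7}.$$
We truncate the nonzero weights by setting
$$\tilde w_\omega:=w_\omega\cdot\min\Big\{1,\ \min_{i\in A_\omega\setminus V_r}\frac{m_i}{d_i},\ \min_{\{i,j\}\subset A_\omega}\frac{\zeta}{d_{ij}}\Big\},$$
and we leave the zero weights unchanged. The corresponding sums satisfy $\tilde d_i\le m_i$ for free $i$, and $\tilde d_{ij}\le\zeta$ for all pairs.

We now draw, independently, a Poisson number of copies of each set $A_\omega$, with mean $\tilde w_\omega/R$. For each free $i$ we also draw a Poisson number of copies of $\{i\}$, with mean $(m_i-\tilde d_i)/R$. Adding all the drawn sets to $V_r$ gives $V_{r+1}$. Whatever the past, the following holds:
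\begin{equation}
\label{rates}
\begin{array}{l}
\text{the drawn sets containing a given free test $i$ have total mean exactly $m_i/R$;}\\
\text{those containing two given tests have total mean at most $\zeta/R$.}
\end{array}
\end{equation}
For each drawn $A_\omega$ we put the underlying item in $S_3$. For each drawn $\{i\}$ we put an arbitrary item of $P_i$ in $S_3$. Thus $V\subset U(S_3)$.

Given the past, the number of sets drawn in round $r$ is Poisson with mean $\Lambda_r/R$, where
$$\Lambda_r:=\sum_\omega\tilde w_\omega+\sum_{i\ \rm free}(m_i-\tilde d_i).$$
Let $\Lambda:=\sum_r\Lambda_r/R$ and $\mathcal G:=\{\Lambda\le(1+\varepsilon)K\}$. If $n$ is the total number of drawn sets, then $\EE\exp(\vartheta n-(e^\vartheta-1)\Lambda)=1$ for every $\vartheta>0$. Markov's inequality with $e^\vartheta=(1+3\varepsilon)/(1+\varepsilon)$ proves (a).

To prove (b), fix a core $Y$. Let $G_Y$ be the event that $Y\subset V$ and that in no round does a drawn set contain two free tests of $Y$. We need two claims.

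\begin{claim}
\label{cl:indep}
Let $Z$ be a set of at most $2L$ active tests, disjoint from $Y$, and let $0\le r<R$. Then
$$\PP\big(G_Y,\ Z\cap V_r=\emptyset\big)=\big(1+O(L^{-5})\big)\prod_{i\in Y}\big(1-e^{-E_i(R)}\big)\prod_{j\in Z}q_j(r).$$
\end{claim}

\begin{claim}
\label{cl:budget}
For every $r$, $\ \EE[\Lambda_r\mid G_Y]\le K+O(K/L+L^4)$.
\end{claim}

By \eqref{regime}, $L^4=o(K)$. Claim \ref{cl:budget} and Markov's inequality then give $\PP(\mathcal G\mid G_Y)\ge\varepsilon/3$. Together with Claim \ref{cl:indep} for $Z=\emptyset$, this proves (b).

\begin{IEEEproof}[Proof of Claim \ref{cl:indep}]
Prescribe for each $i\in Y$ the round $r_i$ in which it is first drawn. For a round $s$, let $Y_s:=\{i\in Y:r_i\ge s\}$. Let $Z_s:=Z$ if $s<r$, and $Z_s:=\emptyset$ otherwise. Condition on any past which agrees with the prescribed event. All tests of $Y_s\cup Z_s$ are then free.

Call a set {\sl forbidden} if it meets $Z_s$ or contains two tests of $Y_s$. For $i\in Y_s$, say that a set is {\sl of type $i$} if it contains $i$ and is not forbidden. These classes are disjoint, so they are drawn independently. By \eqref{rates}, the forbidden sets have total mean $\sum_{j\in Z_s}m_j(s)/R+O(L^2\zeta)$. Those of type $i$ have total mean $m_i(s)/R+O(L\zeta)$.

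In round $s$ we require that no forbidden set is drawn, and that type $i$ is drawn exactly when $r_i=s$. Since $1/X\le m_i(s)\le2X$, this has conditional probability
$$\big(1+O(L^2\zeta)\big)\prod_{j\in Z_s}e^{-m_j(s)/R}\prod_{i:\,r_i>s}e^{-m_i(s)/R}\prod_{i:\,r_i=s}\big(1-e^{-m_i(s)/R}\big).$$
It remains to multiply over the $R$ rounds and to sum over the choices of $(r_i)_{i\in Y}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{cl:budget}]
The truncation removes a total weight of at most
$$\sum_{i\ \rm free}(d_i-m_i)_++\sum_{i<j}(d_{ij}-\zeta)_+ .$$
Each unit of weight removed lowers $\sum_id_i$ by at most $L$. Hence
\begin{equation}
\label{three}
\Lambda_r\le\sum_\omega w_\omega+L\sum_{i\ \rm free}|d_i-m_i|+L\sum_{i<j}(d_{ij}-\zeta)_+ .
\end{equation}

Write $\EE_Y$ for the mean conditional on $G_Y$. Both $h_j$ and $h_j^2$ are nonnegative combinations of $1$ and $\mathbf 1\{j\text{ free}\}$. If $j$ were free with probability $q_j$, the mean of $h_j$ would be $1$, and that of $h_j^2$ would be at most $\alpha_j\le z_j$. Let $Z,Z'$ be sets of at most $L$ active tests, both disjoint from $Y$, and write $h(Z):=\prod_{j\in Z}h_j$. Expanding the products and applying Claim \ref{cl:indep} to each term, we get
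\begin{equation}
\label{moments}
\EE_Y\,h(Z)=1+O(L^{-5}),\qquad\EE_Y\,h(Z)h(Z')\le\big(1+O(L^{-5})\big)\,z(Z\cap Z').
\end{equation}

Call $\omega$ {\sl near} if $A_\omega$ meets $Y$, and {\sl far} otherwise. For near $\omega$ we bound $h_j$ by $z_j$ on $Y$ and use \eqref{moments} elsewhere. Since $Y$ is clean,
\begin{equation}
\label{near}
\sum_{\omega\ \rm near}(\EE_Yw_\omega+\lambda_\omega)\le3\sum_{\omega\ \rm near}\lambda_\omega z(A_\omega\cap Y)\le3\,(2LX+L^{-11})=O(L).
\end{equation}
By \eqref{moments} and \eqref{near}, the first term of \eqref{three} has mean at most $K+O(KL^{-5}+L)$.

For the second term, fix $i$ and restrict all sums to marked items with $i\in A_\omega$. Let $c_\omega:=\alpha_i\lambda_\omega$ if $i\in Y_\omega$, and $c_\omega:=\lambda_\omega$ otherwise. Then $m_i=\sum_\omega c_\omega$. When $i$ is free we also have $w_\omega=c_\omega h(Y_\omega\setminus\{i\})$, so that
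$$|d_i-m_i|\le|D_i|+\sum_{\omega\ \rm near}(w_\omega+2\lambda_\omega),\qquad D_i:=\sum_{\omega\ \rm far}c_\omega\big(h(Y_\omega\setminus\{i\})-1\big).$$
Expand $\EE_YD_i^2$ as a sum over pairs $(\omega,\omega')$. By \eqref{moments}, the pairs with $Y_\omega\cap Y_{\omega'}\subset\{i\}$ contribute at most $O(L^{-5})$ in total. Any other pair contributes at most $O(\lambda_\omega\lambda_{\omega'}z(A_{\omega'}\cap Y_\omega))$. Fix $\omega$ and sum $\lambda_{\omega'}z(A_{\omega'}\cap Y_\omega)$ over these $\omega'$. The terms with $|A_{\omega'}\cap Y_\omega|\ge2$ give at most $L^{-11}$, because $Y_\omega$ is clean. In the remaining terms $A_{\omega'}$ contains $i$ and a test $j\ne i$ of $Y_\omega$, so they give at most $2L\eta$ by \eqref{basic}. It follows that $\EE_Y|D_i|=O(L^{-5/2})$. There are $M=O(K\sqrt L)$ tests, and each near $\omega$ involves at most $L$ of them. The second term of \eqref{three} therefore has mean $O(K/L+L^3)$.

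For the third term, split $d_{ij}$ into its near and far parts, and use
$$(d_{ij}-\zeta)_+\le d_{ij}^{\rm near}+(d_{ij}^{\rm far})^2/\zeta .$$
By \eqref{near}, $\sum_{i<j}\EE_Yd_{ij}^{\rm near}=O(L^3)$. By \eqref{moments},
$$\sum_{i<j}\EE_Y(d_{ij}^{\rm far})^2\le2\sum_{\omega,\omega'}\lambda_\omega\lambda_{\omega'}\binom{|A_\omega\cap A_{\omega'}|}{2}z(A_{\omega'}\cap Y_\omega)\le2KL^2\,(L^{-11}+2\eta).$$
In the last step we again used that $Y_\omega$ is clean when $|A_{\omega'}\cap Y_\omega|\ge2$, and \eqref{basic} otherwise. Since $L/\zeta=L^8$, the third term of \eqref{three} has mean $O(K/L+L^4)$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:num}}

Let $\theta:=1-y/x$. Since $x\log z\le1/4$, it is enough to show that
\begin{equation}
\label{goal}
(1-\theta)\,x\,\varphi(E(1))\le1/e-0.2525\,\theta .
\end{equation}

{\sl The range $x\le0.43$.} The function $u:=1-e^{-E}$ satisfies $u'=\theta x(1-u)+y\min(1,z(1-u))\le x$. For $\tau\in[0,1]$ we thus have $u(\tau)\le x\tau<0.44<1-1/z$. It follows that $u'(\tau)=x(1-\theta u)\ge x(1-\theta x\tau)$, and so $u(1)\ge x(1-\theta x/2)$. Using $x\log(1/x)\le1/e$ and $-\log(1-v)\le v/(1-v)$, we find that the left-hand side of \eqref{goal} is at most $(1-\theta)/e+\theta x^2/2$. This suffices, since $x^2/2<0.1<1/e-0.2525$.

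For $x\ge0.43$ we have $z=e^s$ with $s:=1/(4x)$. Put
$$J:=z-1-s,\qquad\Delta:=s(z+1)-2(z-1)=\sum_{n\ge3}\frac{(n-2)s^n}{n!},\qquad Q:=\frac14-(1-x)J .$$
Both $J$ and $\Delta$ decrease as $x$ grows. The function $E$ is convex on $[0,\infty)$. It reaches the value $s$ at time $\int_0^s dv/(x\theta+x(1-\theta)e^v)$, where its slope is $x\theta+x(1-\theta)z$. Bounding $E(1)$ by the tangent at that point, we obtain
$$E(1)\ge x+(1-\theta)x(z-1)-(1-\theta)\int_0^s\frac{z-e^v}{\theta+(1-\theta)e^v}\,dv .$$
By convexity, $1/(\theta+(1-\theta)e^v)\le\theta+(1-\theta)e^{-v}$. The integral is therefore at most $J+\theta\Delta$. Since $x(z-1)-J=Q$,
\begin{equation}
\label{Elow}
E(1)\ge x+(1-\theta)(Q-\theta\Delta).
\end{equation}

{\sl The range $0.43\le x\le0.75$.} Let $\kappa:=e(\log2)^2=1.306006\ldots$ We claim that $Q\ge(\kappa-1)x$, that is, $(1-x)J\le1/4-(\kappa-1)x$. The function $(1-x)J$ is convex in $x$, being a product of positive decreasing convex functions. It is thus enough to check the endpoints. At $x=0.43$ the left side is below $0.1181$ and the right side is above $0.1184$. At $x=0.75$ they are below $0.016$ and above $0.020$ respectively.

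In this range we also have $\Delta/x\le0.1028$, the largest value being at $x=0.43$. So \eqref{Elow} gives
$$E(1)\ge x\,(\kappa-0.4089\,\theta)\ge\kappa x\,(1-0.3131\,\theta).$$
By \eqref{MTmax}, $\varphi(E(1))\le\kappa/(eE(1))$. The left-hand side of \eqref{goal} is then at most
$$\frac1e\cdot\frac{1-\theta}{1-0.3131\,\theta}\le\frac{1-0.6869\,\theta}{e},$$
and $0.6869/e>0.2526$.

{\sl The range $x\ge0.75$.} Here $J\le0.0623$ and $\Delta\le0.0074$. So \eqref{Elow} gives $E(1)\ge x+(1-\theta)d$ with $d:=0.225$. Consider the series
$$x\varphi(x+d)=\sum_{n\ge1}xe^{-n(x+d)}/n .$$
Its first term is at most $e^{-1-d}<0.2938$. The other terms decrease in $x$, and at $x=0.75$ their sum is less than $0.0723$. Thus $x\varphi(x+d)<1/e$. As $\varphi$ is decreasing and convex, \eqref{MTmax} gives $x\varphi(E(1))\le\theta(\log2)^2+(1-\theta)/e$. The left-hand side of \eqref{goal} is then at most $1/e-\theta\,(2/e-(\log2)^2)$, and $2/e-(\log2)^2>0.255$.
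\hfill$\blacksquare$

\section{Lower bound on $\widehat T(N,k)$}
\label{second}

When the number of defectives is bounded in advance, the second stage need not test the undetermined items one by one. A small reserve of unused defectives is nevertheless enough to make it expensive. The next lemma is a form of Bassalygo's bound (see \cite{DR,book}), and we recall its proof.

\begin{Lemma}
\label{lem:second}
Suppose that $T$ pools give different outcomes on all the subsets of size at most $w$ of a set of $n$ items. Then $T\ge\min(n,\,w(w+1)/2)$.
\end{Lemma}

\begin{IEEEproof}
We use induction on $w$, the case $w=0$ being trivial. Let $w\ge1$ and $T<n$. Some item $a$ is not alone in any pool. If $a$ were in fewer than $w$ pools, we could pick another item from each of them. The resulting set would give the same outcomes with and without $a$. Hence $a$ lies in at least $w$ pools. Remove $a$ and these pools. Fewer than $n-1$ pools remain, and they distinguish the subsets of size at most $w-1$ of the other items. By induction $T-w\ge w(w-1)/2$.
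\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{teo:main}]
Suppose that along a subsequence the cost is at most $(e-\delta)k\ell$, with $\delta>0$ fixed. Choose $t<1$ with $et>e-\delta$. By Theorem \ref{teo:cover} there are a constant $c>0$ and a set $S$ such that $|S|\le tk$ and $|F(S)|\ge Ne^{-(1-c)\ell}=ke^{c\ell}$.

Let $w:=\lfloor(1-t)k\rfloor$. Consider the sets $S\cup S'$ with $S'\subset F(S)\setminus S$ and $|S'|\le w$. They have at most $k$ elements and give the same outcomes in the first stage. They all lead to the same second stage, whose pools disjoint from $S$ must distinguish the sets $S'$. By Lemma \ref{lem:second}, that stage has at least
$$\min\big(ke^{c\ell}-k,\ w(w+1)/2\big)$$
pools. In the limit \eqref{regime} this is much larger than $k\ell$, a contradiction.
\end{IEEEproof}

\begin{remark}
\label{rem:general}
For an arbitrary design, let $S$ contain each item independently with probability slightly below $tp$. The Harris--FKG inequality and \eqref{MTmax}, used as in \cite{MT}, give \eqref{cover} with $(\log2)^2$ in place of $1/e$. The proof above then bounds the cost from below by $(1-o(1))k\ell/(\log2)^2$. Without an assumption on overlaps we can therefore say only that the constant lies between $1/(\log2)^2$ and $e$. By Theorem \ref{teo:main}, algorithms that beat $e$ by a fixed amount would need first stages from which at least a constant times $N\ell$ incidences must be deleted before \eqref{overlap} holds.
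\end{remark}

\section{Upper bound on $\widehat T(N,k)$ via random partitions}
\label{upper}

\begin{IEEEproof}[Proof of Theorem \ref{teo:upper}]
(a) Pools of the same partition are disjoint. For pools of different partitions, the size of the intersection is binomial with mean at most $1/(e^2pk)$. Let $s$ be the least integer above $p^{-1}\ell^{-3000}$, so that $s\to\infty$. The intersection has at least $s$ items with probability at most $(\ell^{3000}/k)^s\le k^{-s/2}$. There are at most $k^3$ pairs of pools, and (a) follows.

(b), (c) Fix $S$ with $|S|\le k$ and condition on the choices made by its items. In each partition at most a fraction $1/e$ of the pools is positive. The other items thus belong to $F(S)$ independently, each with probability at most $e^{-D}$. There are at most $e^{k(\ell+1)}$ sets $S$. For every integer $n\ge1$ we get
$$\PP\Big(\max_{|S|\le k}|F(S)\setminus S|\ge n\Big)\le e^{k(\ell+1)}\Big(\frac{eNe^{-D}}{n}\Big)^{n}.$$
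For (b) take $n=\lceil\max(e^2Ne^{-D},3k\ell)\rceil$. For (c) take $n=\lceil3k\sqrt\ell\,\rceil$. In both cases the last factor is at most $e^{-3k\ell}$, so the probability tends to zero. This proves (c). In case (b) we have $Ne^{-D}\ge k$, hence $k+n=O(\ell Ne^{-D})$, and $D=M/(ek)+o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{teo:main}]
Use as first stage a design with properties (a) and (c). In the second stage, test individually the items which lie in no negative pool. The cost is at most
$$\lceil ek\rceil\,\lceil\ell+\sqrt\ell\,\rceil+k+3k\sqrt\ell=(e+o(1))\,k\ell .$$
\end{IEEEproof}

\end{document}
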